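# Distance to Independence of Determinantal Point Processes, and Discrete-to-Continuous Limits of the Roots of Random Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the Hellinger distance between a determinantal point process (DPP) with Hermitian kernel on a finite set and independent sampling with the same inclusion probabilities. Its square is comparable to the sum of the corresponding squared distances over all *pairs* of sites, truncated at one. This holds for every strongly Rayleigh law. It yields a similar formula for continuous DPPs on compact spaces, and an extension of Kakutani's dichotomy.

We apply the result to the roots of random forests, whose continuous limit was left open by Jaquard and Keriven. We consider latent position random graphs with $n$ nodes on a closed $d$-dimensional manifold, degrees of order $\Delta\gg\log n$, and $m\le n/2$ roots on average. On geometric graphs, the roots are asymptotically independent in total variation if and only if $m\to\infty$ and $m\ll(n\Delta^3)^{1/2}$ for $d\ge3$, $m\ll\Delta^3$ for $d=2$, or $m\gg n^3/\Delta^6$ for $d=1$. For continuous connectivity kernels, we also identify the limit when $m$ stays bounded. It contains a Poisson component, except on curves with bandwidth $o(n^{-1/2})$.

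## 1. Introduction

A determinantal point process (DPP) is a random set whose inclusion probabilities are the principal minors of a kernel. When the kernel is Hermitian, the points repel each other. This is why DPPs are used to subsample large data sets: a repulsive sample should cover the data better than an independent one.

Proving such an advantage is usually hard. Jaquard and Keriven [10] proposed to compare a discrete DPP on $n$ random points with a continuous DPP, and to transfer the guarantees of the latter. They single out one process that their theory does not reach, the set of *roots of a random forest* on a graph. Its kernel is $q(qI+L)^{-1}$, where $L$ is the graph Laplacian. It can be sampled by random walks, without any eigendecomposition, and is a standard choice for sampling nodes [2, 21]. Its continuous limit is posed as an open problem in [10, sections 7 and 8].

For this process, it is not even clear that any repulsion survives on large graphs. We are thus led to a more basic question.

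> *When does a DPP on a large set differ from independent sampling, and can this be read off its kernel?*

The complete graph shows the difficulty. There, the roots consist of one uniform node together with an independent Bernoulli sample of the others. This is nearly an independent sample as soon as its mean size is large. However, the classical bound on the total variation distance between a DPP and a Poisson process is $\operatorname{tr}K^2$. This bound is at least $1$ for the roots of a forest on any graph.

### 1.1. Summary of contributions and outline

Let $K$ be a Hermitian kernel on a finite set. Write $p_x=K_{xx}$ and $v_x=p_x(1-p_x)$, and let $\mathrm{Ber}(p)$ be the law that includes each $x$ independently with probability $p_x$. Our main result concerns the Hellinger distance $H$.

**Theorem 1.1 (Distance to independence).** *With universal constants,*
$$H^2\big(\mathrm{DPP}(K),\mathrm{Ber}(p)\big)\asymp\min\Big(1,\ \sum_{x\ne y}\frac{|K_{xy}|^4}{v_xv_y+|K_{xy}|^2}\Big).$$

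There is no further assumption on the number of sites, the sample size or the spectrum. In particular, a DPP can be distinguished from independent sampling by some test only if the sum on the right, which involves pairs alone, is not small. Theorem 3.2 states the result for all strongly Rayleigh laws.

For forests, we obtain the following. Theorems 4.2 and 5.1 also cover sparsified graphs, and fixed connectivity kernels as in [10].

**Theorem 1.2 (Roots of random forests, informal).** *Draw $n$ iid points from a smooth positive density on a closed connected $d$-dimensional manifold. Join two of them with probability $k(|x-y|/h)$, where $h\to0$ and $k$ is continuous and compactly supported, with $k(0)>0$. Assume that $\Delta=nh^d\gg\log n$, and let $m\le n/2$ be the mean number of roots.*

*i) The total variation distance from the roots to independent sampling tends to $0$ if and only if $m\to\infty$ and*
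$$m\ll (n\Delta^3)^{1/2}\ \ (d\ge3),\qquad m\ll\Delta^3\ \ (d=2),\qquad m\gg n^3/\Delta^6\ \ (d=1).$$

*ii) At the scale of $q$ that keeps $m$ bounded, the roots converge to one random point plus an independent Poisson process if $d\ge2$ or $nh^2\to\infty$. If $d=1$ and $nh^2\to\ell<\infty$, they converge to a continuous DPP plus an independent Poisson process with intensity proportional to $\ell$.*

**Outline.**
- Section 2 recalls the necessary background.
- Section 3 proves the main theorem and derives three general consequences.
- Section 4 computes the distance to independence for the roots of random forests.
- Section 5 identifies their continuous limits.

The more technical lemmas are proved in the appendix.

### 1.2. Related work

**Approximate independence.** For negatively associated variables, Newman [14] controls the joint characteristic function by the sum of the absolute covariances. The Chen–Stein method [3, chapter 10] uses the same sum to control total variation, and gives the bound $\operatorname{tr}K^2$ quoted above. Theorem 1.1 replaces this $\ell^1$ quantity by an $\ell^2$ quantity, and is two-sided. Its closest analogue is the formula of Devroye, Mehrabian and Reddad [8] for the distance between centered Gaussian vectors. We know of no earlier result of this kind for DPPs.

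Nachmias and Peled [13] and Mészáros and Peled [12] study local limits and product approximations of processes such as uniform spanning trees. A spanning tree has a fixed size, so its law is far from $\mathrm{Ber}(p)$ in total variation once $\sum_xv_x$ is large.

**Revealing coordinates.** Our proof follows conditional covariances as sites are revealed in random order. This idea comes from correlation rounding [17] and localization schemes [1, 6], and exposure martingales for strongly Rayleigh laws appear in [16]. What we add is a potential that decreases along this process, provided certain sites are discarded on the way.

**DPPs on graphs.** The determinantal structure of the roots is due to Avena and Gaudillière [2]. The local limit of the forest on the complete graph is found in [7]. For projections onto Laplacian eigenvectors, [10] proves convergence to a continuous DPP, and Tran, Gupta and Ghosh [20] prove better-than-independent variance rates. Our results show that the root process behaves very differently when $d\ge2$.

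### 1.3. Notations

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when both $a\lesssim b$ and $b\lesssim a$. Constants are universal in sections 2 and 3. Sums over $x\ne y$ are over ordered pairs.

For two laws, $H^2(\mathcal P,\mathcal Q)=\int(\sqrt{d\mathcal P}-\sqrt{d\mathcal Q})^2$. We use the inequalities $H^2/2\le d_{TV}\le H$ and $H^2\le\mathrm{KL}$. For any statistic $Z$, Cauchy–Schwarz gives
$$(\mathbf E_{\mathcal P}Z-\mathbf E_{\mathcal Q}Z)^2\le2H^2(\mathcal P,\mathcal Q)\,(\mathbf E_{\mathcal P}Z^2+\mathbf E_{\mathcal Q}Z^2).\tag{1.1}$$

## 2. Background on determinantal and strongly Rayleigh processes

### 2.1. Strongly Rayleigh laws

We identify a random subset $\mathcal S$ of a finite set $V$ with its indicator vector $\eta$. It has law $\mathrm{DPP}(K)$ if $\mathbf P(B\subseteq\mathcal S)=\det K_B$ for all $B\subseteq V$. Discrete kernels are taken with respect to the counting measure, and are Hermitian with spectrum in $[0,1]$.

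A law is *strongly Rayleigh* if the polynomial $\mathbf E\prod_xz_x^{\eta_x}$ is *stable*, meaning that it does not vanish when all $\operatorname{Im}z_x>0$. We use three published facts.

- **(F1)** Hermitian DPPs are strongly Rayleigh. The class is closed under taking marginals and conditioning on coordinates, and distinct coordinates are nonpositively correlated [4].
- **(F2)** Every strongly Rayleigh law is a marginal of a strongly Rayleigh law with fixed sample size [4, theorem 4.2].
- **(F3)** A real multi-affine stable polynomial $g$ satisfies $\partial_ig\,\partial_jg\ge g\,\partial_i\partial_jg$ at all real points [5, theorem 5.6].

Set
$$p_x=\mathbf E\eta_x,\qquad v_x=p_x(1-p_x),\qquad\zeta_x=\eta_x-p_x,\qquad c_{xy}=-\mathbf E\zeta_x\zeta_y\ge0\quad(x\ne y).$$
Note that $\mathbf E|\zeta_x|=2v_x$. For a DPP, $c_{xy}=|K_{xy}|^2$.

The next lemma bounds higher moments by covariances. It is proved in appendix A.1.

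**Lemma 2.1.** *For a strongly Rayleigh law and distinct sites:*

*i) $\sum_{y\ne x}c_{xy}\le v_x$;*

*ii) $(\mathbf E\zeta_x\zeta_y\zeta_z)^2\le4c_{xy}c_{xz}c_{yz}$;*

*iii) $\mathbf E\zeta_1\zeta_2\zeta_3\zeta_4\le P+4\sqrt{PS}+2S$, where $P=c_{12}c_{34}$ and $S=c_{13}c_{24}+c_{14}c_{23}$.*

### 2.2. Roots of random forests

Consider a graph on $n$ nodes with adjacency matrix $A$ and Laplacian $L=\operatorname{diag}(\deg)-A$. For $q>0$, draw a rooted spanning forest with probability proportional to $q^{\#\text{roots}}$. Its roots form a DPP with kernel
$$K=q(qI+L)^{-1},$$
see [2]. This matrix is symmetric and stochastic, and $K\succeq\mathbf 1\mathbf 1^t/n$. The mean number of roots is $m=\operatorname{tr}K\ge1$.

## 3. Distance to independence of strongly Rayleigh laws

**Definition 3.1 (Pairwise dependence).** For $x\ne y$, let
$$\gamma_{xy}=\frac{c_{xy}}{v_xv_y},\qquad t_{xy}=\frac{\gamma_{xy}}{1+\gamma_{xy}},\qquad\psi_{xy}=t_{xy}c_{xy}=\frac{c_{xy}^2}{v_xv_y+c_{xy}},$$
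all three being $0$ if $v_xv_y=0$. We set $\Psi(U)=\sum_{x\ne y\in U}\psi_{xy}$ and $\Psi=\Psi(V)$.

**Theorem 3.2 (Detailed version of theorem 1.1).** *There is a universal constant $C$ such that every strongly Rayleigh law $\mathcal P$ on a finite set satisfies*
$$C^{-1}\min(1,\Psi)\le H^2(\mathcal P,\mathrm{Ber}(p))\le C\min(1,\Psi),\qquad d_{TV}(\mathcal P,\mathrm{Ber}(p))\ge1-C\Psi^{-1/2}.$$

Applied to two sites, the theorem shows that $\psi_{xy}$ is comparable to the squared Hellinger distance from $(\eta_x,\eta_y)$ to independence.

The Hermitian assumption in theorem 1.1 cannot be removed. If $\Pi$ is a cyclic permutation matrix of size $3$, the kernel $(I+\Pi)/2$ defines a DPP whose coordinates are pairwise independent but not independent.

*Proof outline.* For the upper bound, we reveal sites in random order. Removing a site from a set $U$ decreases $\Psi(U)$ by a fraction $2/|U|$ on average. Conditioning on its value increases $\Psi(U)$ by a sum over triples. We show that the decrease wins if a few sites are discarded at each step. For the lower bound, we use a quadratic test.

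Sites with $v_x=0$ play no role, and we remove them.

### 3.1. Revealing one site

For distinct $x,y,z$, define
$$\Theta_{xyz}=\sqrt{\psi_{xy}\psi_{xz}\psi_{yz}}+\frac{\psi_{xy}\psi_{xz}}{v_x}+\frac{\psi_{xy}\psi_{yz}}{v_y}+\frac{\psi_{xz}\psi_{yz}}{v_z}.$$
Apply $\operatorname{tr}M^3\le\|M\|_F^3$ to the symmetric matrix with entries $\sqrt{\psi_{xy}}$ and zero diagonal. This gives
$$\sum_{x,y,z\text{ distinct}}\Theta_{xyz}\le\Big(\Psi^{1/2}+3\max_x\frac1{v_x}\sum_{y\ne x}\psi_{xy}\Big)\Psi.\tag{3.1}$$

For a fixed triple, we index the pairs $xy,xz,yz$ by $1,2,3$, and set $\theta_i=t_i\gamma_i$. Then
$$\Theta_{xyz}=v_xv_yv_z\,\vartheta,\qquad\text{where }\vartheta=\sqrt{\theta_1\theta_2\theta_3}+\theta_1\theta_2+\theta_1\theta_3+\theta_2\theta_3.$$
We have
$$t_i^2\le\theta_i,\qquad\min(\gamma_i,\gamma_i^2)\le2\theta_i,\qquad t_1\gamma_2\gamma_3\le4\vartheta.\tag{3.2}$$
The first two inequalities are immediate. For the third, the left side is at most:
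- $2\sqrt{\theta_1\theta_2\theta_3}$ if $\gamma_2,\gamma_3\le1$;
- $4\theta_2\theta_3$ if $\gamma_2,\gamma_3\ge1$;
- $\theta_2(t_1^2+\gamma_3^2)\le\theta_2(\theta_1+2\theta_3)$ if $\gamma_3\le1\le\gamma_2$, and symmetrically in the remaining case.

Now reveal $\eta_z$, and use primes for quantities computed under the conditional law. Every function of $\eta_z$ is affine in $\zeta_z$, so
$$p_x'=p_x-c_{xz}\zeta_z/v_z=p_x-v_x\gamma_{xz}\zeta_z.\tag{3.3}$$
Call $x$ *disturbed* if $|p'_x-p_x|>v_x/2$. The following estimate is the core of the proof, and is established in appendix A.2.

**Lemma 3.3 (One-step lemma).** *There is a universal $C_1$ such that, for distinct $x,y,z$,*
$$\mathbf E\big[v_x'\mathbf 1_{x\text{ disturbed}}\big]\le18\psi_{xz},\qquad\mathbf E\big[\psi'_{xy}\mathbf 1_{x,y\text{ both undisturbed}}\big]\le\psi_{xy}+C_1\Theta_{xyz}.$$

### 3.2. Proof of the upper bound

Fix $\delta=(3C_1+18)^{-1}$.

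**The exploration.** Start with the active set $U=V$, and repeat the following round. In it, $v_x$, $\psi_{xy}$ and $\Psi(\cdot)$ refer to the law conditioned on the values revealed so far. This law is strongly Rayleigh by (F1).

1. Choose $D\subseteq U$ minimizing $\Psi(U\setminus D)+\delta\sum_{x\in D}v_x$, of maximal size among the minimizers. *Discard* its sites, that is, remove them from $U$ without revealing them.
2. If $U$ is empty, stop. If $\Psi(U)>\delta^2$, declare *failure*, discard all of $U$, and stop.
3. Otherwise, choose $z$ uniformly in $U$, reveal $\eta_z$, and remove $z$ from $U$.

In round $k\ge0$, let $R_k=\sum_{x\in D}v_x$. Let $U_k$ be the active set after step 1, and $\Psi_k=\Psi(U_k)$. By the choice of $D$, every $x\in U_k$ satisfies
$$v_x>0\qquad\text{and}\qquad2\sum_{y\in U_k\setminus x}\psi_{xy}\le\delta v_x.$$
If step 3 is reached, (3.1) therefore bounds the sum of $\Theta$ over $U_k$ by $3\delta\Psi_k$.

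In the next round, the set of disturbed sites is a candidate for $D$. Averaging lemma 3.3 over $z$ gives
$$\mathbf E[\Psi_{k+1}+\delta R_{k+1}\mid\text{past}]\le\Psi_k+\frac{-2+3C_1\delta+18\delta}{|U_k|}\Psi_k=\Psi_k-\frac{\Psi_k}{|U_k|}.$$
Also $\Psi_0+\delta R_0\le\Psi$. If $T$ denotes the last round, summing over rounds yields
$$\mathbf E\Big[\Psi_T+\delta\sum_{k\le T}R_k+\sum_{k<T}\frac{\Psi_k}{|U_k|}\Big]\le\Psi.\tag{3.4}$$
In particular, failure has probability at most $\Psi/\delta^2$.

**Drift of the marginals.** From now on, $p_x$ and $v_x$ denote the initial values. Let $\pi_x$ be the conditional probability of $\eta_x=1$ just before $x$ leaves the active set. Define the convex function
$$f_x(u)=\begin{cases}(u-p_x)^2/v_x&\text{if }|u-p_x|\le v_x,\\ 2|u-p_x|-v_x&\text{otherwise.}\end{cases}$$
It satisfies $|f_x'|\le2$. It also satisfies $f_x''(u)\le4/(u(1-u))$ almost everywhere, because $u(1-u)\le2v_x$ on the quadratic part. Distinguishing whether $|e|\le u(1-u)/2$, we get
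$$f_x(u+e)-f_x(u)-ef_x'(u)\le\min\Big(4|e|,\frac{8e^2}{u(1-u)}\Big).$$

By (3.3), revealing $z$ thus increases the mean of $f_x$, evaluated at the current marginal of an active site $x$, by at most $16$ times the current $\psi_{xz}$. With (3.4), we obtain
$$\mathbf E\sum_xf_x(\pi_x)\le16\Psi.\tag{3.5}$$

**An intermediate law.** Let $\tilde\pi_x=\pi_x$ if $|\pi_x-p_x|\le v_x$, and $\tilde\pi_x=p_x$ otherwise. Then
$$|\tilde\pi_x-\pi_x|\le f_x(\pi_x),\qquad\mathrm{KL}(\mathrm{Ber}(\tilde\pi_x)\,\|\,\mathrm{Ber}(p_x))\le\frac{(\tilde\pi_x-p_x)^2}{v_x}\le f_x(\pi_x).$$

When $x$ leaves the active set, draw a variable $\tilde\eta_x$ with conditional law $\mathrm{Ber}(\tilde\pi_x)$, as follows.
- If $x$ is revealed, couple $\tilde\eta_x$ optimally with $\eta_x$. They differ with probability $|\tilde\pi_x-\pi_x|$.
- If $x$ is discarded, use a fresh coin. They differ with probability at most $2\pi_x(1-\pi_x)+|\tilde\pi_x-\pi_x|$.

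These draws give no additional information on unrevealed sites. Hence, by (3.4) and (3.5),
$$\mathbf P(\tilde\eta\ne\eta)\le\mathbf P(\text{failure})+2\,\mathbf E\sum_kR_k+\mathbf E\sum_xf_x(\pi_x)\lesssim\Psi.$$

Let $\tilde{\mathcal P}$ be the law of $\tilde\eta$. View the construction as sequential: select the next site $x$, draw $\tilde\eta_x$, and, if $x$ is revealed, draw $\eta_x$ given $\tilde\eta_x$ and the past. Modify it by drawing each $\tilde\eta_x$ with parameter $p_x$, keeping all other transition probabilities. In the modified process, $\tilde\eta$ has law $\mathrm{Ber}(p)$, since its coins could be tossed in advance.

The chain rule and the data-processing inequality give
$$\mathrm{KL}(\tilde{\mathcal P}\,\|\,\mathrm{Ber}(p))\le\mathbf E\sum_xf_x(\pi_x)\le16\Psi.$$
Thus both $H^2(\mathcal P,\tilde{\mathcal P})$ and $H^2(\tilde{\mathcal P},\mathrm{Ber}(p))$ are $O(\Psi)$. The triangle inequality and the bound $H^2\le2$ conclude the proof. ∎

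### 3.3. Proof of the lower bounds

Let $Z=\sum_{x\ne y}t_{xy}\zeta_x\zeta_y$. Under $\mathrm{Ber}(p)$, it is centered with variance $2\sum t_{xy}^2v_xv_y\le2\Psi$. Under $\mathcal P$, its mean is $-\Psi$.

We expand $\mathbf E_{\mathcal P}Z^2$ according to the number of distinct sites, using $\zeta_x^2=v_x+(1-2p_x)\zeta_x$.

*Two sites.* Since $\mathbf E\zeta_x^2\zeta_y^2\le v_xv_y+c_{xy}$, these terms contribute at most $2\Psi$.

*Three sites.* We have $\mathbf E\zeta_x^2\zeta_y\zeta_z\le|\mathbf E\zeta_x\zeta_y\zeta_z|$. By lemma 2.1 ii) and (3.2),
$$t_{xy}t_{xz}|\mathbf E\zeta_x\zeta_y\zeta_z|\le2v_xv_yv_z\sqrt{\theta_1\theta_2\,t_1t_2\gamma_3}\le v_xv_yv_z(\theta_1\theta_2+t_1\gamma_2\gamma_3)\le5\Theta_{xyz}.$$
By (3.1) and lemma 2.1 i), the total is $\lesssim\Psi+\Psi^{3/2}$.

*Four sites.* In the notation of lemma 2.1 iii), $\sum t_{12}t_{34}P\le\Psi^2$. Using $2t_{12}t_{34}\le t_{12}^2+t_{34}^2$ and lemma 2.1 i),
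$$\sum t_{12}t_{34}S\le2\sum_{x\ne y}t_{xy}^2v_xv_y\le2\Psi.$$
By Cauchy–Schwarz, these terms contribute at most $\Psi^2+4\sqrt2\,\Psi^{3/2}+4\Psi$.

Therefore $\mathbf{Var}_{\mathcal P}Z\lesssim\Psi+\Psi^{3/2}$. Inequality (1.1) gives $H^2\gtrsim\Psi/(1+\Psi)$. For $\Psi\ge1$, Chebyshev's inequality applied to the event $\{Z\le-\Psi/2\}$ under both laws gives the total variation bound. For $\Psi<1$, that bound is trivial. ∎

### 3.4. Three consequences

For $r\in[0,1]^V$, let $\Lambda=\sum_xH^2(\mathrm{Ber}(p_x),\mathrm{Ber}(r_x))$.

**Corollary 3.4.**

*i) For a strongly Rayleigh law on a finite set, $H^2(\mathcal P,\mathrm{Ber}(r))\asymp\min(1,\Psi+\Lambda)$.*

*ii) Let $V$ be countable, let all finite marginals of $\mathcal P$ be strongly Rayleigh, and let all $p_x,r_x\in(0,1)$. If $\Psi+\Lambda<\infty$, then $\mathcal P$ is absolutely continuous with respect to $\mathrm{Ber}(r)$. Otherwise, the two laws are mutually singular.*

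*iii) Let $\mu$ be a nonatomic probability measure on a compact metric space, and $\mathcal K$ a continuous Hermitian kernel with spectrum in $[0,1]$. Let $\mathcal Q$ be the Poisson process with intensity $\mathcal K(x,x)d\mu(x)$. Then, with $0/0=0$,*
$$H^2(\mathrm{DPP}(\mathcal K,\mu),\mathcal Q)\asymp\min\Big(1,\iint\frac{|\mathcal K(x,y)|^4}{\mathcal K(x,x)\mathcal K(y,y)}\,d\mu(x)d\mu(y)\Big).$$

The proof is in appendix A.3. By i), no independent scheme approximates $\mathcal P$ substantially better than $\mathrm{Ber}(p)$. Part ii) extends Kakutani's theorem [11] for Bernoulli products. Olshanski [15] raised the problem of finding such a test for two determinantal laws, and ii) provides one when one kernel is Hermitian and the other diagonal.

## 4. Roots of random forests on random graphs

### 4.1. Latent position random graphs

Let $\mathcal X$ be a compact connected smooth $d$-dimensional submanifold of a Euclidean space, without boundary. Let $\mu$ be a probability measure on $\mathcal X$ with smooth positive density $\rho$. Draw $x_1,\dots,x_n$ iid from $\mu$. Then join each pair $i\ne j$ independently with probability $\alpha_n\mathcal W_n(x_i,x_j)$, where $\mathcal W_n$ is symmetric and $\alpha_n\in(0,1]$.

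**Assumption 4.1.** For a fixed $b\in(0,1)$ and a bandwidth $h=h_n\in(0,1]$,
$$b\,\mathbf 1_{|x-y|\le bh}\le\mathcal W_n(x,y)\le\mathbf 1_{|x-y|\le h/b}.$$
Moreover, with $N=nh^d$ and $\Delta=\alpha_nN$, we have $\Delta/\log n\to\infty$.

A node has about $N$ potential neighbors, and about $\Delta$ actual ones. Geometric graphs correspond to $\alpha_n=1$. A fixed continuous $[0,1]$-valued kernel that is positive on the diagonal corresponds to $h=1$. From now on, constants may depend on $\mathcal X$, $\rho$ and $b$, and $n$ is large.

### 4.2. Sharp thresholds for independence

**Theorem 4.2.** *Under assumption 4.1, the following holds with probability $1-O(n^{-2})$ over the graph, simultaneously for all $q>0$ such that $m\le n/2$. Let $\mathcal P_n$ be the law of the roots, and*
$$E=\frac1{m^2}+\frac{m^2}{n\Delta^3}+\frac n{N^3}\Big(\frac mn\Big)^{3d/2-2}.$$
*Then*
$$H^2(\mathcal P_n,\mathrm{Ber}(p))\asymp\min(1,E),\qquad d_{TV}(\mathcal P_n,\mathrm{Ber}(p))\ge1-C\min(m,E)^{-1/2}.$$
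*If $d\ge2$, every nonzero $f\in\mathbf R^n$ also satisfies*
$$\Big|\frac{\mathbf{Var}_{\mathcal P_n}\sum_if_i\eta_i}{\mathbf{Var}_{\mathrm{Ber}(p)}\sum_if_i\eta_i}-1\Big|\lesssim\frac1m+\frac1\Delta.\tag{4.1}$$

Taking $N=\Delta$ gives theorem 1.2 i).

**Remark 4.3.** When $E\to0$, any estimator computed from the graph and the root set has asymptotically the same law as under independent sampling. When $m$ and $E$ both diverge, a single sample reveals the repulsion. Even then, (4.1) shows that for $d\ge2$ it does not improve the variance of any linear statistic to leading order.

The proof uses one estimate on the graph. Put $\tau=q/\Delta$, $P_t=e^{-tL/\Delta}$ and $D_q=\operatorname{diag}(q+\deg_i)$, and let $a_i$ be the $i$-th column of $AD_q^{-1}$. Applying the resolvent identity twice to $qI+L=D_q-A$ gives
$$K_{ij}=\frac{q\,\mathbf 1_{i=j}}{q+\deg_i}+\frac{qA_{ij}}{(q+\deg_i)(q+\deg_j)}+\tau\int_0^\infty e^{-\tau t}\langle a_i,P_ta_j\rangle\,dt.\tag{4.2}$$
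All three terms are nonnegative. The following lemma is proved in appendix B.1.

**Lemma 4.4.** *With probability $1-O(n^{-2})$:*

*i) all degrees are $\asymp\Delta$, and every ball of radius $r\ge h$ contains $O(nr^d)$ points;*

*ii) the second smallest eigenvalue of $L$ is $\gtrsim\Delta h^2$;*

*iii) for all $q,t,i,j$, we have $\sum_l\langle a_i,P_ta_l\rangle\lesssim1$ and*
$$\langle a_i,P_ta_j\rangle\lesssim\beta(t):=\frac{e^{-ct}}\Delta+\frac{(1+t)^{-d/2}}N+\frac1n,$$
*where $c>0$ is a constant.*

*Proof of theorem 4.2.* Since $p_i\ge q/(q+\deg_i)$, the condition $m\le n/2$ forces $\tau\lesssim1$. Set $\sigma=\tau^{d/2}/N+1/n$.

**The diagonal.** We insert the bound $\beta$ in (4.2). Its middle term contributes $O(\tau/N)$ if $d\ge3$, $O(\tau\log(2+1/\tau)/N)$ if $d=2$, and $O(\sqrt\tau/N)$ if $d=1$. Since $N\ge\log n$, we obtain
$$\tau+1/n\lesssim p_i\lesssim\tau+\sigma.\tag{4.3}$$
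Also $p_i=q/(q+\deg_i)+O(1/\Delta)$, so $v_i\asymp p_i$. As $K_{ij}^2\le p_ip_j$, it follows that
$$\psi_{ij}\asymp K_{ij}^4/(p_ip_j).$$

**Fourth powers.** We claim that
$$\sum_{i\ne j}K_{ij}^4\asymp n\big(\tau^4/\Delta^3+\sigma^3\big).\tag{4.4}$$
By lemma 4.4 iii), the vector $(\langle a_i,P_ta_j\rangle)_j$ has $\ell^4$ norm $O(\beta(t)^{3/4})$. Minkowski's inequality gives
$$\Big(\sum_{j\ne i}K_{ij}^4\Big)^{1/4}\lesssim\tau\Delta^{-3/4}+\tau\int_0^\infty e^{-\tau t}\beta(t)^{3/4}dt\lesssim\tau\Delta^{-3/4}+\sigma^{3/4}.$$
Here we used that $3d/8<1$ for $d\le2$, while $(1+t)^{-3d/8}$ is integrable for $d\ge3$. This proves the upper bound in (4.4).

For the lower bound, the second term of (4.2), summed over edges, already gives $n\tau^4/\Delta^3$. Next, apply $I-K\preceq L/q$ to each coordinate of the points:
$$\sum_{i,j}K_{ij}|x_i-x_j|^2\le\frac1q\sum_{i,j}A_{ij}|x_i-x_j|^2\lesssim nh^2/\tau.$$
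Moreover, $\sum_{i\ne j}K_{ij}=n-m\ge n/2$. By Markov's inequality, the pairs $i\ne j$ at distance at most $Ch/\sqrt\tau$ carry mass at least $n/4$, for $C$ large. There are $O(n/\sigma)$ such pairs. Hölder's inequality then gives $\sum_{i\ne j}K_{ij}^4\gtrsim n\sigma^3$, which proves (4.4).

**Evaluating $\Psi$.** Suppose first that $\tau^{d/2}/N\le\tau+1/n$, which always holds for $d\ge2$. By (4.3), $p_i\asymp m/n\asymp\tau+1/n$, and
$$\Psi\asymp m^{-2}\big(1+n^3\tau^4/\Delta^3+n^3\tau^{3d/2}/N^3\big).$$
If $\tau\ge1/n$, this is $\asymp E$. If $\tau<1/n$, then $m\asymp1$, and both $\Psi$ and $E$ are $\gtrsim m$.

Otherwise, $d=1$ and $\sqrt\tau/N>\tau+1/n$. Then $p_i\lesssim\sigma\lesssim N^{-2}$, so $m\lesssim n\sigma\lesssim n/N^2$. Hence $\Psi\gtrsim n\sigma\gtrsim m$ and $E\gtrsim n/N^2\gtrsim m$.

In every case, either $\Psi\asymp E$ or both are $\gtrsim m\ge1$. Theorem 3.2 gives the two distance estimates.

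**Variances.** For $d\ge2$, the same use of Minkowski's inequality in $\ell^2$ gives
$$\sum_{j\ne i}K_{ij}^2\lesssim\tau^2/\Delta+\tau/N+1/n\lesssim v_i\,(1/\Delta+1/m).$$
The two variances in (4.1) differ by at most $\sum_if_i^2\sum_{j\ne i}K_{ij}^2$, and the result follows. ∎

## 5. Discrete-to-continuous limits of the root process

We now turn to the regime of [10], where the mean sample size stays bounded. We keep assumption 4.1 and consider two families of kernels with values in $[0,1]$.

- **Fixed kernel.** Here $h=1$, and $\mathcal W_n=\mathcal W$ is continuous and positive on the diagonal. Set $w(x)=\int\mathcal W(x,y)d\mu(y)$.
- **Local kernel.** Here $h\to0$ and $\mathcal W_n(x,y)=k(|x-y|/h)$, where $k$ is continuous and compactly supported, with $k(0)>0$. Set $w(x)=\rho(x)\int_{\mathbf R^d}k(|u|)du$.

In both cases, Chernoff's inequality gives $\deg_i=\Delta(w(x_i)+o(1))$ uniformly in $i$.

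**Theorem 5.1 (Continuous limit of the roots).** *Fix $\lambda>0$. For almost every sequence of graphs, the set of latent positions of the roots converges in law, as follows.*

*i) Suppose that $d\ge2$, or that $d=1$ and $nh^2\to\infty$. For $q=\lambda\Delta/n$, the limit is the union of one point with law $\mu$ and an independent Poisson process with intensity $\lambda\,d\mu/w$.*

*ii) Suppose that $d=1$, the kernel is local, and $nh^2\to\ell\in[0,\infty)$. For $q=\lambda\Delta h^2$, the limit is the union of $\mathrm{DPP}(\mathcal K,\mu)$ and an independent Poisson process with intensity $\lambda\ell\,d\mu/w$. Here, with derivatives taken in arc length,*
$$\mathcal K=\lambda(\lambda+\mathcal L)^{-1}\ \text{ on }L^2(\mu),\qquad\mathcal Lu=-\frac{k_2}{2\rho}(\rho^2u')',\qquad k_2=\int_{\mathbf R}s^2k(|s|)ds.$$

**Remark 5.2.** When the Poisson component is present, the two-point correlation function of the limit does not vanish on the diagonal. Among these regimes, the limit is therefore a DPP with continuous kernel exactly when $d=1$ and $nh^2\to0$. For local kernels, the Poisson component is uniform with respect to the volume of $\mathcal X$, whatever the density $\rho$.

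To compare operators, we embed $\mathbf R^n$ in $L^2(\mu)$. Partition $\mathcal X$ into cells of diameter at most $\varepsilon_nh$ and measure $\gtrsim(\varepsilon_nh)^d$. If $\varepsilon_n\to0$ slowly enough, each cell contains $1+o(1)$ times its expected number of points. Divide each cell into parts of equal measure, one for each of its points.

This gives a partition $(I_i)$ such that, uniformly in $i$, $\mu(I_i)=(1+o(1))/n$ and $I_i$ lies within distance $o(h)$ of $x_i$. Let $J:\mathbf R^n\to L^2(\mu)$ be the isometry that sends the $i$-th basis vector to $\mu(I_i)^{-1/2}\mathbf 1_{I_i}$. All our estimates fail with probability $O(n^{-2})$, so almost surely they hold for all large $n$.

In case i), let $\mathcal K$ be the projection onto constants. Then $\mathrm{DPP}(\mathcal K,\mu)$ is one point with law $\mu$. In both cases, $\mathcal K$ is trace class with a continuous kernel. The next lemma is proved in appendix B.2.

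**Lemma 5.3.** *In both cases, $JKJ^*\to\mathcal K$ in operator norm.*

The convergence need not hold in trace norm, and the missing trace produces the Poisson component.

*Proof of theorem 5.1.* We have $\tau\to0$ and $n\tau\to s$, where $s=\lambda$ in case i) and $s=\lambda\ell$ in case ii). By (4.3), $m$ is bounded. Lemma 5.3 therefore also holds in Hilbert–Schmidt norm.

Let $K^\flat$ be the last term in (4.2). Thus $K^\flat=BKB^t$, where $B=D_q^{-1}A$ has bounded norm. Since $\|K-K^\flat\|\lesssim\tau$, we have $JK^\flat J^*\to\mathcal K$ in operator norm. We claim that this holds in trace norm.

Split $K=\tau\int_0^\infty e^{-\tau t}P_t\,dt=K_<+K_>$ at $t=\varepsilon/\tau$, where $\varepsilon\in(0,1)$. In both regimes, lemma 4.4 gives
$$\operatorname{tr}(BK_<B^t)\lesssim n\tau\int_0^{\varepsilon/\tau}\beta(t)\,dt\le C_\lambda\sqrt\varepsilon+o(1).$$
By functional calculus, $K_>=Ke^{-\varepsilon K^{-1}}\preceq K^2/\varepsilon$. The $j$-th largest eigenvalue of $K$ is at most $m/j$. Hence $K_>$ is within $m^2/(\varepsilon R)$, in trace norm, of an operator of rank at most $R$.

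So, for large $n$, $JK^\flat J^*-\mathcal K$ is within any prescribed trace-norm distance of an operator of bounded rank. Its operator norm tends to $0$, and the claim follows.

Let $g:\mathcal X\to[0,1]$ be continuous, and let $G=\operatorname{diag}(g(x_i))$. Since $A$ has zero diagonal, (4.2) gives
$$\operatorname{tr}(GK)=\sum_i\frac{q\,g(x_i)}{q+\deg_i}+\operatorname{tr}(GK^\flat)\longrightarrow s\int\frac gw\,d\mu+\operatorname{tr}(g\mathcal K).$$
The regularized determinant $\det_2(I-X)=\det(I-X)e^{\operatorname{tr}X}$ is continuous in Hilbert–Schmidt norm [19, chapter 9]. Therefore
$$\mathbf E\prod_{i\in\mathcal S}(1-g(x_i))=\det(I-GK)\longrightarrow\det(I-g\mathcal K)\,\exp\Big(-s\int\frac gw\,d\mu\Big).$$
This is the generating functional of the stated union, which proves convergence in law. ∎

## 6. Discussion and perspectives

Theorem 3.2 reduces the comparison between a Hermitian DPP and independent sampling to a sum over pairs. For the roots of random forests on our random graphs, this sum shows that the repulsion gives no leading-order variance reduction in dimension $d\ge2$ when $1\ll m\le n/2$. Three questions remain outside our results.

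**Sparser graphs.** Sections 4 and 5 require degrees much larger than $\log n$ and a compact latent space. They do not cover the graphexes and hyperbolic graphs mentioned in [10]. Theorem 3.2 still applies to those graphs, but $\Psi$ remains to be estimated.

**Using the trees.** Our conclusions concern the root set. An estimator that also uses the trees, for instance by weighting each root by the size of its tree, may do better.

**Critical windows.** When $\Psi$ has a finite positive limit, we determine the Hellinger distance only up to constants. Its exact limit for the root process is open.

## Appendix A. Missing proofs from sections 2 and 3

### A.1. Proof of lemma 2.1

If the sample size is fixed, then $\mathbf{Cov}(\eta_x,\sum_y\eta_y)=0$, so i) holds with equality. The general case follows from (F2) and $c_{xy}\ge0$.

Let $g(w)=\mathbf E\prod_i(1+w_i\zeta_i)$, the product being over the three or four sites considered. We have
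$$1+w_i\zeta_i=(1-p_iw_i)\Big(\frac{1+(1-p_i)w_i}{1-p_iw_i}\Big)^{\eta_i},$$
and this Möbius map preserves the upper half-plane. Hence $g$ is stable.

Write $\kappa_{ijk}=\mathbf E\zeta_i\zeta_j\zeta_k$ and $M=\mathbf E\zeta_1\zeta_2\zeta_3\zeta_4$. Applying (F3) to the variables $w_1,w_2$ gives, for all real $w_3,w_4$,
$$\prod_{i=1,2}(c_{i3}w_3+c_{i4}w_4-\kappa_{i34}w_3w_4)+(1-c_{34}w_3w_4)(c_{12}-\kappa_{123}w_3-\kappa_{124}w_4-Mw_3w_4)\ge0.$$
For three sites, this reads $c_{13}c_{23}w_3^2-\kappa_{123}w_3+c_{12}\ge0$, which proves ii).

For iii), average the inequality over $\pm(w_3,w_4)$. With $s=w_3w_4>0$, we get
$$c_{12}+c_{13}c_{23}w_3^2+c_{14}c_{24}w_4^2+(S-P-M)s+(\kappa_{134}\kappa_{234}+c_{34}M)s^2\ge0.$$
At fixed $s$, the infimum of the sum of the second and third terms is $2s\sqrt{c_{13}c_{23}c_{14}c_{24}}\le sS$. By ii), $\kappa_{134}\kappa_{234}\le2c_{34}S$. Setting $Y=M+2S$, we find
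$$c_{12}+(4S-P-Y)s+c_{34}Ys^2\ge0\qquad\text{for all }s>0.$$
If $Y\le0$, there is nothing to prove. Otherwise, dividing by $s$ and optimizing gives $P+Y-4S\le2\sqrt{PY}$. Thus $\sqrt Y\le\sqrt P+2\sqrt S$, which is iii). ∎

### A.2. Proof of lemma 3.3

Write $\zeta=\zeta_z$. The map $p\mapsto p(1-p)$ is $1$-Lipschitz on $[0,1]$. If $x$ is disturbed, we thus have $v_x'\le3|p_x'-p_x|$, and the right side has mean $6c_{xz}$. A disturbance is only possible when $\gamma_{xz}>1/2$, in which case $c_{xz}\le3\psi_{xz}$. This proves the first inequality.

For the second, let $\mathcal G$ be the event that neither $x$ nor $y$ is disturbed, that is, $\max(\gamma_2,\gamma_3)|\zeta|\le1/2$. Let $t=t_1$. Computing the conditional covariance as in (3.3) gives
$$\frac{c'_{xy}}{v_xv_y}=\gamma_1+e,\qquad e=-\kappa\zeta+\gamma_2\gamma_3\zeta^2,\qquad\kappa=\frac{\mathbf E\zeta_x\zeta_y\zeta_z}{v_xv_yv_z}.$$
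By lemma 2.1 ii), $\kappa^2\le4\gamma_1\gamma_2\gamma_3$.

Write $v_x'=v_x(1+u_2)$, $v_y'=v_y(1+u_3)$ and $1+\omega=(1+u_2)(1+u_3)$. Then
$$|u_i|\le\gamma_i|\zeta|,\qquad-\mathbf Eu_i\le2\theta_iv_z\qquad(i=2,3).$$
Indeed, $-\mathbf Eu_2=v_x\gamma_2^2v_z$ and $v_x\gamma_2=c_{xz}/v_z\le1$, and similarly for $u_3$.

Apply the identity $a^2/s=2ta-t^2s+(a-ts)^2/s$ with $a=\gamma_1+e\ge0$ and $s=a+1+\omega$. Its linear part is
$$X:=2ta-t^2s=\theta_1+(2t-t^2)e-t^2\omega,$$
and it satisfies $X\ge-t^2(1+\omega)$. Moreover, $a-ts=(1-t)e-t\omega$, and $s\ge1/4$ on $\mathcal G$. Therefore
$$\frac{\psi'_{xy}\mathbf 1_{\mathcal G}}{v_xv_y}\le X+t^2(1+\omega)\mathbf 1_{\mathcal G^c}+4\big((1-t)e-t\omega\big)^2\mathbf 1_{\mathcal G}.$$
We bound the expectations of the three terms using (3.2).

*First term.* We have $\mathbf Ee=\gamma_2\gamma_3v_z$ and $-\mathbf E\omega\le(2\theta_2+2\theta_3+\gamma_2\gamma_3)v_z$. Hence $\mathbf EX\le\theta_1+Cv_z\vartheta$.

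*Second term.* Let $\gamma_*=\max(\gamma_2,\gamma_3)$. On $\mathcal G^c$ we have $\gamma_*|\zeta|>1/2$. It follows that $\gamma_*\le3(\theta_2+\theta_3)$ and
$$1+\omega\le4\gamma_*|\zeta|+\gamma_2\gamma_3\zeta^2.$$
The expectation of the second term is thus $O(v_z\vartheta)$.

*Third term.* On $\mathcal G$, we have $\gamma_i^2\zeta^2\le\min(\gamma_i,\gamma_i^2)|\zeta|\le2\theta_i|\zeta|$ for $i=2,3$. Since $(1-t)\gamma_1=t$, this gives
$$(1-t)^2e^2\le8t\gamma_2\gamma_3\zeta^2+8\theta_2\theta_3\zeta^2,\qquad t^2\omega^2\le16\theta_1(\theta_2+\theta_3)|\zeta|.$$
Both right sides have expectation $O(v_z\vartheta)$.

Multiplying by $v_xv_y$ completes the proof. ∎

### A.3. Proof of corollary 3.4

*i)* Since $H^2(\mathrm{Ber}(p),\mathrm{Ber}(r))\le\Lambda$, the upper bound follows from the triangle inequality.

For the lower bound, let $s_x=(p_x+r_x)/2$ and $a_x=(p_x-r_x)/(s_x(1-s_x))$, with $0/0=0$. The statistic $\sum_xa_x(\eta_x-r_x)$ is centered under $\mathrm{Ber}(r)$, and has mean $\asymp\Lambda$ under $\mathcal P$. Its variance is $O(\Lambda)$ under both laws. Indeed, lemma 2.1 i) bounds the variance under $\mathcal P$ by $2\sum a_x^2v_x$, and $v_x+r_x(1-r_x)\le2s_x(1-s_x)$.

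By (1.1), $H^2(\mathcal P,\mathrm{Ber}(r))\gtrsim\min(1,\Lambda)$. The triangle inequality then gives $H(\mathcal P,\mathrm{Ber}(p))\lesssim H(\mathcal P,\mathrm{Ber}(r))$, and theorem 3.2 concludes.

*ii)* If $\Lambda=\infty$, Chebyshev's inequality for the same statistic on growing finite sets proves singularity. If $\Lambda<\infty$, Kakutani's theorem shows that $\mathrm{Ber}(r)$ and $\mathrm{Ber}(p)$ are equivalent, so we may take $r=p$. If then $\Psi=\infty$, the total variation bound of theorem 3.2 proves singularity.

Suppose finally that $\Psi<\infty$, and let $\mathcal N$ be a $\mathrm{Ber}(p)$-null event. For finite $F\subset V$, enlarge $\mathcal N$ by allowing arbitrary changes on $F$. The enlarged event is still null, and depends only on the sites of $V\setminus F$. Theorem 3.2, applied to finite subsets of $V\setminus F$, gives $\mathcal P(\mathcal N)\lesssim\Psi(V\setminus F)^{1/2}$. This tends to $0$ as $F$ increases to $V$.

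*iii)* Take finite partitions with mesh tending to $0$, and average $\mathcal K$ over products of cells, ignoring null cells. The averaged kernels $\mathcal K_j$ have spectrum in $[0,1]$ and converge uniformly to $\mathcal K$.

The process $\mathrm{DPP}(\mathcal K_j,\mu)$ is obtained by drawing a discrete DPP of cells, and placing one point in each selected cell according to $\mu$. Apply the same placement to independent cells with the same marginals. This preserves the Hellinger distance between the two laws.

The first process converges in total variation to $\mathrm{DPP}(\mathcal K,\mu)$. Indeed, its Janossy densities are alternating series of integrals of correlation functions, and Hadamard's inequality gives dominated convergence. The second process converges in total variation to $\mathcal Q$, because the largest cell measure tends to $0$. Finally, the discrete quantities $\Psi$ converge to
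$$\iint\frac{|\mathcal K(x,y)|^4}{\mathcal K(x,x)\mathcal K(y,y)+|\mathcal K(x,y)|^2}\,d\mu(x)d\mu(y).$$
This is within a factor $2$ of the stated integral. ∎

## Appendix B. Missing proofs from sections 4 and 5

We use two standard tools.

- **Matrix Chernoff inequality** [22]. Consider a sum of independent positive semidefinite matrices of size at most $n$ and norm at most $R$, whose mean has spectrum in $[a,a']$. For $\varepsilon\in(0,1)$, the sum has spectrum in $[(1-\varepsilon)a,(1+\varepsilon)a']$ except with probability at most $2ne^{-\varepsilon^2a/(3R)}$.
- **Nash and Poincaré inequalities** [18]. For Lipschitz $F$ on $\mathcal X$ and $r\in(0,1]$,
$$\|F\|_2^2\lesssim r^2\|\nabla F\|_2^2+r^{-d}\|F\|_1^2,\qquad\Big\|F-\int Fd\mu\Big\|_2\lesssim\|\nabla F\|_2.$$

### B.1. Proof of lemma 4.4

Take a maximal $(bh/20)$-separated set $(z_a)$ in $\mathcal X$. Its Voronoi cells have measure $\asymp h^d$. By Chernoff's inequality, each contains $\asymp N$ points, and all degrees are $\asymp\Delta$. This gives i).

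Write $a\sim a'$ if $|z_a-z_{a'}|\le bh/4$, allowing $a=a'$. Each cell has $O(1)$ neighbors. Any two points in the union of two neighboring cells are joined with probability at least $b\alpha_n$. By the matrix Chernoff inequality, the subgraph induced on each such union has spectral gap $\gtrsim\Delta$.

For $f\in\mathbf R^n$, let $\bar f_a$ be its average over cell $a$. Summing the Poincaré inequalities of these subgraphs gives
$$\sum_a\sum_{x_i\in\text{cell }a}(f_i-\bar f_a)^2+N\sum_{a\sim a'}(\bar f_a-\bar f_{a'})^2\lesssim\mathcal D(f):=\frac{f^tLf}\Delta.\tag{B.1}$$

Let $(\phi_a)$ be the partition of unity proportional to $(bh/10-|x-z_a|)_+$, and set $F=\sum_a\bar f_a\phi_a$. On cell $a$,
$$|F-\bar f_a|+h|\nabla F|\lesssim\sum_{a'\sim a}|\bar f_{a'}-\bar f_a|.$$
Consequently,
$$nh^2\|\nabla F\|_2^2\lesssim\mathcal D(f),\qquad\|f\|_2^2\lesssim\mathcal D(f)+n\|F\|_2^2,\qquad n\|F\|_1\lesssim\|f\|_1.\tag{B.2}$$
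Subtracting a constant from $f$ and using the Poincaré inequality on $\mathcal X$ proves ii). The Nash inequality gives
$$\|f\|_2^2\le C_0\Big(\frac{r^2}{h^2}\mathcal D(f)+\frac{\|f\|_1^2}{nr^d}\Big),\qquad h\le r\le1.\tag{B.3}$$

We now follow Nash's argument. Let $u(t)=\|P_ta_i\|_2^2$. Then $u(0)\lesssim1/\Delta$, $\|P_ta_i\|_1\le1$ and $u'=-2\mathcal D(P_ta_i)$. As long as $u\ge2C_0/n$, take $r=\max(h,(2C_0/(nu))^{1/d})$ in (B.3). This yields
$$u'\le-c\,u\min\big(1,(Nu)^{2/d}\big).$$

Thus $u$ decays exponentially until the first time $t_0$ at which $u\le\max(1/N,2C_0/n)$. Afterwards,
$$u(t)\lesssim N^{-1}(1+t-t_0)^{-d/2}+1/n.$$
For $t<2t_0$, use $u(t)\le u(t/2)$. For $t\ge2t_0$, use $t-t_0\ge t/2$. In both cases $u(t)\lesssim\beta(t)$, after decreasing $c$.

Cauchy–Schwarz applied to $\langle P_{t/2}a_i,P_{t/2}a_j\rangle$ gives the pointwise bound in iii), after halving $c$. The bound on the sum holds because the entries of $\sum_la_l$ are $O(1)$. ∎

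### B.2. Proof of lemma 5.3

In case i), lemma 4.4 ii) gives $\|K-\mathbf 1\mathbf 1^t/n\|\lesssim\lambda/(nh^2)$. This tends to $0$, since $nh^2\ge N$ when $d\ge2$. As $J\mathbf 1/\sqrt n\to1$ in $L^2(\mu)$, the result follows.

In case ii), we use a variational argument in the spirit of [9]. For $f\in\mathbf R^n$, let $\hat f=\sum_if_i\mathbf 1_{I_i}$. Define
$$\mathcal E_n(f)=\frac{f^tLf}{n\Delta h^2},\qquad\mathcal E^h(u)=\frac1{2h^3}\iint k\Big(\frac{|x-y|}h\Big)(u(x)-u(y))^2d\mu(x)d\mu(y).$$

**Comparison of energies.** Two points at distance at most $2h/b$ are linked by a chain of $O(1)$ neighboring cells. Inequality (B.1) also holds for $\bar L=\mathbf E[L\mid x_1,\dots,x_n]$. Hence $(f_i-f_j)^2\lesssim f^t\bar Lf/\Delta$ for every possible edge $ij$.

Each edge therefore contributes a matrix of norm $O(1/\Delta)$ to $\bar L^{-1/2}L\bar L^{-1/2}$ on $\mathbf 1^\perp$. The matrix Chernoff inequality gives $f^tLf=(1+o(1))f^t\bar Lf$, uniformly in $f$.

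The same chains show that
$$\sum_{|x_i-x_j|\le2h/b}(f_i-f_j)^2\lesssim N\mathcal D(f)=n^2h^3\mathcal E_n(f).$$
By the uniform continuity of $k$ and the properties of the sets $I_i$, it follows that
$$\mathcal E^h(\hat f)=(1+o(1))\,\mathcal E_n(f)\qquad\text{uniformly in }f.\tag{B.4}$$

**Compactness.** Since $\mathcal K$ is compact, it suffices to show that $JKJ^*\varphi_n\to\mathcal K\varphi$ strongly whenever $\varphi_n\to\varphi$ weakly in $L^2(\mu)$, along any subsequence.

Put $g=\sqrt nJ^*\varphi_n$ and $f=Kg$, so that $JKJ^*\varphi_n=\hat f+o(1)$. For all $\xi\in\mathbf R^n$,
$$\mathcal E_n(f,\xi)+\frac\lambda n\langle f,\xi\rangle=\frac\lambda n\langle g,\xi\rangle.\tag{B.5}$$
Taking $\xi=f$ shows that $\mathcal E_n(f)$ and $\|\hat f\|_2$ are bounded. By (B.1) and (B.2), the interpolant $F$ of $f$ is bounded in the Sobolev space $H^1$, and $\|F-\hat f\|_2=O(h)$. By Rellich's theorem, the functions $\hat f$ are relatively compact in $L^2(\mu)$. Let $F_\infty$ be a limit point.

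**Identification.** Let $u$ be smooth, and take $\xi_i=u(x_i)$. Then $\|\hat\xi-u\|_\infty=o(h)$, so $\mathcal E^h(\hat\xi-u)\to0$. Polarizing (B.4) gives
$$\mathcal E_n(f,\xi)=\langle\hat f,\mathcal L_hu\rangle_\mu+o(1),\qquad\mathcal L_hu(x)=\frac1{h^3}\int k\Big(\frac{|x-y|}h\Big)(u(x)-u(y))\,d\mu(y).$$

Parametrize $y$ by its signed chord length $r$ from $x$. The arc length is then a smooth function of the form $r+O(r^3)$. Taylor's formula shows that $\mathcal L_hu\to\mathcal Lu$ uniformly.

Passing to the limit in (B.5), we obtain
$$\langle F_\infty,(\lambda+\mathcal L)u\rangle_\mu=\lambda\langle\varphi,u\rangle_\mu$$
for all smooth $u$. Hence $F_\infty=\mathcal K\varphi$. ∎
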